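# Lattices Generated by Least Generalizations and Greatest Specializations of Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive Logic Programming searches a space of clauses by generalizing and specializing. Nienhuys-Cheng and de Wolf proved that function-free clauses form a lattice under implication. Over a finite alphabet the same holds relative to function-free background knowledge. We study what happens in these lattices when least generalizations and greatest specializations are applied repeatedly.

Our main result determines exactly which finitely generated lattices arise relative to finite function-free background knowledge. The only restriction is computational: the word problem must be solvable at a cost of two exponentials per alternation of the operations. For implication without background knowledge, we derive that the lattice contains every countable free lattice, that two exponentials of growth per alternation are unavoidable, and that comparing the results of two sequences of operations is TOWER-complete. Finally, it is undecidable whether a target clause can be reached from five given function-free clauses.

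## 1. Introduction

Inductive Logic Programming (ILP) looks for clauses that account for given examples. The search moves through a space ordered by generality: upward when a hypothesis explains too little, downward when it explains too much. The most cautious upward move from clauses $C$ and $D$ leads to their *least generalization* (LG), which we write $C\sqcup D$. The most cautious downward move leads to their *greatest specialization* (GS), written $C\sqcap D$. If both always exist, the space is a lattice.

Whether they exist depends on the order. Plotkin (1970) constructed LG's under subsumption. Because subsumption misses implications between recursive clauses, later work turned to implication (Muggleton & Page, 1994; Idestam-Almquist, 1995). Nienhuys-Cheng and de Wolf (1996) proved that function-free clauses form a lattice under implication, with computable operations. They also gave function-free clauses that have no LG relative to function-free background knowledge, and concluded that the strength of an order has to be traded against the existence of LG's. For later developments, see Cerna and Kutsia (2023).

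That counterexample draws on an infinite supply of constants. Over a finite function-free alphabet, as we observe in Section 3, all three orders give lattices. The trade-off then lies in the kind of lattice we get. A learner rarely makes a single move, so we should know which laws connect the two operations, how fast hypotheses grow when the operations alternate, and which hypotheses can be reached.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. Call a finitely generated lattice *tower-bounded* if two expressions in its generators, of total length $\ell$ and alternation depth $d$, can be compared in time elementary in $\ell+\mathrm{tow}(2d)$. Our main result is the following.

> *A finitely generated lattice embeds in a lattice of function-free clauses, over some finite alphabet and relative to some finite background knowledge, iff it is tower-bounded.*

The time bound is that of the obvious algorithm, which carries out the operations one by one. So the running time of this algorithm is the only constraint on the way LG's and GS's interact.

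For implication without background knowledge we do not obtain an exact characterization. We show instead that every tower-bounded lattice is a homomorphic image of a sublattice, in a way that preserves enough information to give the results in Table 1. In the table, a *round* is a GS with a fixed clause followed by an LG with a fixed clause. Entries marked † were known.

| | Subsumption | Implication | Relative implication |
|---|---|---|---|
| Lattice | yes† | yes† | yes |
| Worst-case size after $d$ rounds | at most $2^{O(d)}$† | $\mathrm{tow}(2d+O(1))$ | $\mathrm{tow}(2d+O(1))$ |
| Comparing expressions | in NEXPTIME† | TOWER-complete | TOWER-complete |
| Reaching a target | not treated | undecidable | undecidable |
| Finitely generated sublattices | not treated | include the free ones | exactly the tower-bounded ones |

Table 1: Function-free clauses over finite alphabets

As far as we know, repeated LG's and GS's under implication have not been studied before. The closest work concerns subsumption, viewed as the homomorphism order. That order contains every countable partial order (see Hubička & Nešetřil, 2005), but such embeddings need not preserve the two operations. Ten Cate and Dalmau (2015) treat the complexity of a single LG in that order.

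The form of our main result is modelled on the embedding theorems for groups of Higman (1961) and of Birget, Ol'shanskii, Rips and Sapir (2002). The proofs are unrelated to theirs, but they use four known devices:

- Plotkin's product construction;
- testing implication on all completions of a clause (cf. Levy & Sagiv, 1993);
- letting many small automata jointly check a long computation (Kozen, 1977);
- simulating a disjunction inside one clause by an auxiliary relation (cf. Gottlob & Papadimitriou, 2003).

## 2. Preliminaries

Alphabets are finite and contain only constants and predicates. Predicates of arity 0 are allowed, and there is no equality. A *clause* is a finite set of literals, read as their universally quantified disjunction. A *goal* is a clause without positive literals. Background knowledge $\Sigma$ is a finite set of clauses.

**Definition 1** A structure *violates* a clause if some assignment makes all its literals false. We write $C\models_\Sigma D$, or $D\le C$, if every model of $\Sigma$ that violates $D$ also violates $C$. An *LG* of a set of clauses is a least upper bound in this order, and a *GS* is a greatest lower bound. Equivalent clauses are identified. An *embedding* of a lattice is an injective map that preserves $\sqcup$ and $\sqcap$. □

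The GS of two clauses is their union after standardizing apart (Nienhuys-Cheng & de Wolf, 1996, Theorem 9). A structure violates it iff it violates both clauses.

**Lemma 1 (Gottlob, 1987)** *If $C\models D$ and $D$ is not a tautology, then the positive part of $C$ subsumes that of $D$, and likewise for the negative parts.*

Hence, if $\Sigma$ is empty, enlarging the alphabet does not change LG's.

Let $f$ map a set, in which the constants are interpreted, to a structure $N$, and let $f$ preserve the constants. The *pull-back* of $N$ along $f$ makes $R(\bar x)$ true iff $R(f\bar x)$ is true in $N$. Every clause true in $N$ is true in the pull-back.

We describe a bit string $w=w_0\dots w_t$ by the facts $\mathit{Succ}(i,i+1)$ for $i<t$ and $\mathit{Bit}_{w_i}(i)$ for $i\le t$, with a constant $\mathsf r$ naming 0. If the last position is named too, then every relation on the positions that is computable in polynomial time is computed by a function-free definite program (Papadimitriou, 1985; Abiteboul, Hull, & Vianu, 1995, Section 17.4). We need this for all prefixes at once.

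**Lemma 2** *Suppose finitely many relations $R^w$ on the positions of $w$ are computable from $w$ in polynomial time. Then there is a definite program $\Pi$ which derives $R(\bar x,z)$ from the facts of $w$ iff $\bar x\in R^{w_0\dots w_z}$. The input predicates occur only in bodies, and every variable of a clause occurs in its body.*

**Proof** Take the program just mentioned. Define the order of the positions by $\mathit{Le}(x,x)\leftarrow \mathit{Bit}_i(x)$ and $\mathit{Le}(x,y')\leftarrow \mathit{Le}(x,y),\mathit{Succ}(y,y')$. In the old clauses, give each derived predicate an extra argument $z$, replace the name of the last position by $z$, and add $\mathit{Le}(x,z)$ to the body for every variable $x$, including $z$. For each $z$, this runs the old program on the prefix ending at $z$. □

**Lemma 3** *If $x_{n+1}\le 2^{2^{x_n^k}}$ for a fixed $k$ and all $n$, then $x_n\le \mathrm{tow}(2n+c)$ for some $c$.*

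**Proof** We may assume equality, and $x_0\ge k+1\ge 2$. Then $y_n=x_n^{k+1}$ satisfies $y_{n+1}=2^{(k+1)2^{x_n^k}}\le 2^{2^{y_n}}$. □

## 3. Relative Implication over a Finite Alphabet

In this section we show that LG's exist, and we derive the necessary condition in our main result.

### 3.1 Least Generalizations Exist

**Definition 2** We write $M_1,\dots,M_k\Rightarrow N$ if there is a map $h:M_1\times\dots\times M_k\to N$, preserving the constants, such that a literal which holds of some tuples in every coordinate also holds of their images. □

In that case $N$ violates every clause that all the $M_i$ violate: combine the assignments and apply $h$.

**Proposition 1 (Existence of LG)** *Every finite nonempty set $S$ of clauses has an LG relative to $\Sigma$. Unless $\Sigma\models S$, there are finite models $M_1,\dots,M_k$ of $\Sigma$, each violating a member of $S$, such that a model $N$ of $\Sigma$ violates the LG iff $M_1,\dots,M_k\Rightarrow N$.*

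**Proof** If $\Sigma\models S$, any member of $S$ will do. Otherwise, for $D\in S$, let $K_D$ consist of the variables of $D$ and all constants (or of one variable, if there are none). List as $M_1,\dots,M_k$ all models of $\Sigma$ on the sets $K_D$ in which the identity assignment violates $D$.

Regard the tuples of $M_1\times\dots\times M_k$ that are not named by constants as variables. Let $E$ consist of the complements of the literals that hold in every coordinate. Then $N$ violates $E$ iff $M_1,\dots,M_k\Rightarrow N$.

Suppose a model $N$ of $\Sigma$ violates $D\in S$ by $\alpha:K_D\to N$. The pull-back along $\alpha$ is some $M_i$, and the $i$-th projection followed by $\alpha$ shows that $N$ violates $E$. So $E$ generalizes $S$. Any other generalization is violated by all $M_i$, and hence by every structure that violates $E$. □

### 3.2 A Necessary Condition

Let $L$ be a lattice with a fixed finite set of generators. It has a least element 0 and a greatest element 1. We use the usual stratification of $L$ (Freese, Ježek, & Nation, 1995).

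**Definition 3** $L_0$ is the set of joins of generators, and $L_{n+1}$ is the set of joins of meets of elements of $L_n$. Empty joins and meets are included. The *depth* of an expression in $\sqcup$ and $\sqcap$ is the largest number of maximal runs of $\sqcap$ along a branch.

$L$ is *tower-bounded* if there is a $c$ such that $s\le s'$ is decidable in time $\exp_c(\ell+\mathrm{tow}(2d))$ for expressions $s,s'$ in the generators of total length $\ell$ and depth at most $d$. Here $\exp_c$ is the $c$-fold exponential. □

Changing the generators adds a constant to the depth and multiplies the length by a constant, so it does not affect this property. The sets $L_n$ are finite, increasing and closed under joins. An expression of depth $d$ has its value in $L_d$.

Let $T_0$ list the formal joins of generators. Let $T_{n+1}$ be $T_n$ followed by all formal joins of meets of its members. We write the empty join as the meet of the generators, and dually. Then $T_n$ names all of $L_n$ and has depth at most $n+1$. Its total length is at most $\mathrm{tow}(2n+O(1))$ by Lemma 3. We number the elements of $L$ in order of first appearance in these lists.

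**Lemma 4** *$L$ is tower-bounded iff, for some $c$, the order between the members of $T_n$ is computable in time $\mathrm{tow}(2n+c)$.*

**Proof** $\Rightarrow$: Compare all pairs.

$\Leftarrow$: All subexpressions of an expression of depth $d$ have values in $L_d$. Hence it can be evaluated by taking least upper and greatest lower bounds in the finite ordered set $L_d$. □

**Proposition 2** *Every finitely generated lattice of clauses relative to $\Sigma$ is tower-bounded. The elements of its $L_n$ have representatives of size at most $\mathrm{tow}(2n+O(1))$.*

**Proof** Suppose clauses for $T_n$ have been computed within time $x$. A new member of $T_{n+1}$ is the LG of at most $2^x$ unions of these clauses. The alphabet is fixed, so each union contributes $2^{x^{O(1)}}$ structures to Proposition 1, each with $x+O(1)$ elements. Hence clauses for $T_{n+1}$ can be computed in time $2^{2^{x^{O(1)}}}$, and Lemma 3 applies.

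To decide $C\models_\Sigma D$ it suffices, by pull-back, to inspect the structures on $K_D$. This takes exponential time. Now use Lemma 4. □

## 4. Embedding Lattices under Relative Implication

We now prove the converse. Fix a tower-bounded lattice $L$, take $c$ from Lemma 4, and put $s_n=\mathrm{tow}(2n+c+4)$.

The clause for $a\in L_n$ will describe a long path, the *ruler*, with cycles attached that encode $a$. The background knowledge uses the ruler as room for computing meets in $L$. The difficulty is that $a\sqcap b$ may need a ruler two exponentials longer, whereas a GS is no larger than its arguments together. We therefore let the background knowledge build a small, folded copy of the longer ruler. Many foldings are possible. An LG takes the product of all of them, and this product unfolds the ruler.

### 4.1 Coding Elements by Periodic Sets

Let $p_n=|L_0|\cdots|L_n|$, so $p_n\le s_n$. We define maps $v_n$ from $\mathbb N$ onto $L_n$, of period $p_n$. For $x<p_0$, let $v_0(x)$ be element number $x$. For $x<p_n$, and for $u\in L_{n+1}$ with number $j$, put

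$$v_{n+1}(x+jp_n)=\begin{cases}u&\text{if } v_n(x) \text{ is the largest element of } L_n \text{ below } u,\\ v_n(x)&\text{otherwise.}\end{cases}$$

By induction $v_{n+1}$ is onto. Moreover, $v_n(x)$ is always the largest element of $L_n$ below $v_{n+1}(x)$.

**Definition 4** For $a\in L$, let $U_n(a)=\{x\mid a\le v_n(x)\}$ and $U(a)=\bigcup_n U_n(a)$. Let $a^{[n]}\in L_{n+1}$ be the meet of all elements of $L_n$ above $a$. □

**Lemma 5**

1. *$U_n(a\sqcup b)=U_n(a)\cap U_n(b)$, and this set is nonempty.*
2. *$U_n(a)\subseteq U_{n+1}(a)$, with equality if $a\in L_n$.*
3. *$U(a)\subseteq U(b)$ iff $b\le a$.*
4. *For $i\le n$ we have $a\le a^{[n]}\le a^{[i]}=(a^{[n]})^{[i]}$ and $U_i(a)=U_i(a^{[n]})$.*

**Proof** (1) is the definition of a join, together with the fact that $v_n$ takes the value 1. (2) follows from the relation between $v_n$ and $v_{n+1}$. For the nontrivial direction of (3), take $n$ with $a,b\in L_n$ and $x$ with $v_n(x)=a$. For (4), note that $a$ and $a^{[n]}$ lie below the same elements of $L_n$. □

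### 4.2 The Clauses

An *automaton* is a finite structure with edge relations $E_\gamma$ for the letters $\gamma\in\{0,1,\diamond,\#\}$, a set $F$ of final states, and an initial state $\mathsf r$. *Homomorphisms* preserve constants and true atoms. A state is *useful* if it lies on a path from the initial state to a final state.

**Lemma 6** *For every $n$ there are deterministic automata $Q_{n,j}$ over $\{0,1\}$, for $j<2^{s_n}$, each with $6s_n$ states and one accepting state, such that exactly one word $\beta_n$ is accepted by all of them. Its length is $s_n(s_{n+1}-1)\ge 24s_{n+1}$.*

**Proof** $Q_{n,j}$ reads a sequence of numerals of $s_n$ digits and keeps one bit, initially 0. A numeral $i<j$ leaves the bit alone. The numeral $j$ requires the bit to be 0 and sets it to 1. A numeral $i>j$ requires it to be 1 and resets it to 0. The automaton accepts at the end of a numeral if its bit is 1. A state records the bit, the position within the numeral, and the outcome so far of the comparison with $j$.

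Together the bits form a binary number with $2^{s_n}$ digits. All automata can read $i$ iff $i$ is the position of the lowest zero, and reading it adds one to the number. They all accept after exactly $2^{2^{s_n}}-1=s_{n+1}-1$ numerals. □

We call these automata *counters*. The *ruler word* is $\diamond\beta_0\diamond\beta_1\cdots$. Let $t_n$ be the length of $\diamond\beta_0\cdots\diamond\beta_n$, and let $t_{-1}=0$. *Block $n$* consists of the positions $t$ with $t_{n-1}<t\le t_n$.

**Definition 5** Let $U\subseteq\mathbb N$ have period $p$. The *wheel* of period $p$ for $U$ has states $0,\dots,p-1$, with a $\#$-edge from $x$ to $x+1\bmod p$. State 0, the *hub*, has loops labelled $0$, $1$ and $\diamond$. The final states are those in $U$.

The automaton $A^n(a)$ has a path $0,\dots,t_n$, the *ruler*, which starts at the initial state and spells the beginning of the ruler word. For each $i\le n$ it has a wheel of period $p_i$ for $U_i(a)$, called *wheel $i$*, and a $\diamond$-edge from $t_i$ to the hub of that wheel. Only wheels contain final states.

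For any automaton $A$, the structure $A^\circ$ gives every state $x$ three new elements $y_0,y_1,y_2$, its *spares*, with facts $\mathit{Sp}_\delta(x,y_\delta)$. □

If $a\in L_n$, then $A^n(a)$ and $A^{n+1}(a)$ map homomorphically into each other. One map is the inclusion. The other sends block $n+1$ to the hub of wheel $n$, and reduces wheel $n+1$ modulo $p_n$, using Lemma 5(2). Homomorphisms of automata extend to spares.

**Definition 6** Let $n$ be least with $a\in L_n$. The goal $C_a$ consists of the negations of the facts of $A^n(a)^\circ$, where all elements except $\mathsf r$ are regarded as variables. □

Thus, for any $n$ with $a\in L_n$, a structure violates $C_a$ iff $A^n(a)^\circ$ maps homomorphically into it. If $a\le b$ in $L_n$, the identity maps $A^n(b)$ into $A^n(a)$, so $C_b\models C_a$.

### 4.3 Folding and Unfolding the Ruler

**Definition 7** A *choice of level $n$* consists of an element $e\in L$, a number $\varepsilon\in\{0,1,2\}$, and numbers $j_i<2^{s_{i+1}}$ for $i\le n$.

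Its *code* is the bit string $w=w_0\dots w_{t_n}$ with $w_0=0$ in which block $i$ holds $\varepsilon$ in two bits, then $j_i$ and the number of $e^{[i]}$ in $s_{i+1}$ bits each, and then zeros. The *value* of the code is $e^{[n]}$.

The automaton $B(w)$ is $A^n(e)$ with a *detour* added for each $i\le n$. This detour consists of:

- a copy of $Q_{i+1,j_i}$, none of whose states is final, entered at its start state by a $\diamond$-edge from $t_i$;
- a wheel of period $p_{i+1}$ for $U(e^{[i]})$, entered at its hub by a $\diamond$-edge from the accepting state of the copy.

The states of wheel $i$ and of detour $i$ have *rank $i$*. □

By Lemma 5(4), $B(w)$ depends only on $w$. The prefix of $w$ ending at $t_i$, for $0\le i\le n$, is again a code, and its value is at least that of $w$. There is also a homomorphism

$$A^{n+1}(e^{[n]})\to B(w).\tag{1}$$

It is the identity on $A^n(e^{[n]})=A^n(e)$. It sends block $n+1$ along the run of the last counter on $\beta_{n+1}$, and it sends wheel $n+1$ to the wheel of the last detour.

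**Lemma 7 (Unfolding)** *Let $a,b\in L_n$. Let $P$ be the product of the automata $B(w)$, with one factor for each choice of level $n$ with $e\in\{a,b\}$. Then the useful part of $P$ contains the initial state and maps homomorphically into $A^{n+1}(a\sqcup b)$.*

**Proof** The initial state is useful because $U_0(a)\cap U_0(b)\neq\emptyset$.

Let $x$ be a useful state, reached by a word with $k$ occurrences of $\#$. A coordinate in a wheel of period $p$ is in state $k\bmod p$. If some coordinate is not in a wheel, then $k=0$.

If $x$ has no coordinate on a ruler, let $m$ be the largest rank of its coordinates. Call $x$ *full* if, for $e=a$ or for $e=b$, all coordinates belonging to $e$ lie in detours of rank $m$. Neither $m$ nor fullness changes along an edge leaving such a state. We define $h(x)$ by cases.

1. *Some coordinate is a ruler position $t$.* The word is then the prefix of length $t$ of the ruler word, so all such coordinates agree. Put $h(x)=t$.
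2. *No coordinate is on a ruler, and $x$ is not full.* Let $h(x)$ be state $k\bmod p_m$ of wheel $m$. Any coordinate of rank $m$ determines this state.
3. *$x$ is full.* The coordinates in detours of rank $m$ entered their counters on the same $\diamond$, and must all leave on the next $\diamond$.
   - If they have left, let $h(x)$ be state $k\bmod p_{m+1}$ of wheel $m+1$.
   - Otherwise they have read a bit string $u$. Since $x$ is useful, some $u'$, depending only on $x$, takes all of them to acceptance. Every counter $Q_{m+1,j}$ is among them, so $uu'=\beta_{m+1}$. Thus $x$ determines $u$. Put $h(x)=t_m+1+|u|$.

Edges within one case are preserved. For the wheels, note that letters other than $\#$ can be read only at hubs. In case 3, the counters are left exactly when $h(x)=t_{m+1}$.

An edge out of case 1 is labelled $\diamond$ and starts at a state with $h(x)=t_m$, where $m$ is the largest rank of its endpoint. The endpoint is mapped to the hub of wheel $m$ or to $t_m+1$. Both are $\diamond$-successors of $t_m$.

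Finally, let $x$ be final. A coordinate belonging to $e$ gives $k\in U_i(e)$ if it lies in wheel $i$. It gives $k\in U_{i+1}(e^{[i]})\subseteq U_{i+1}(e)$ if it lies in detour $i$. In case 3 we get $k\in U_{m+1}(a)\cap U_{m+1}(b)$. In case 2, both $a$ and $b$ have a coordinate outside the detours of rank $m$, so $k\in U_m(a)\cap U_m(b)$. By Lemma 5(1), $h(x)$ is final. □

Clauses cannot create elements, so we must fit $B(w)^\circ$ onto the ruler and its spares. We do this in three ways, indexed by $\varepsilon$, so that the resulting coincidences disappear in a product.

**Definition 8** The structure $X(w)$ has domain $\{0,\dots,t_n\}\times\{0,1,2,3\}$. Ruler position $t$ is placed at $(t,3)$, and its spare $\delta$ is $(t,\delta)$.

There are at most $8s_{i+1}$ states of rank $i$. In a fixed order, give each of them three positions $t,t',t''$ of its own in block $i$. Place the state at $(t,\varepsilon)$. Its spare $\varepsilon$ is $(t,3)$, and its other two spares are $(t',\varepsilon)$ and $(t'',\varepsilon)$.

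The facts of $X(w)$ are the images of the facts of $B(w)^\circ$. □

If a code $w'$ is a prefix of $w$, then all facts of $X(w')$ are facts of $X(w)$.

**Lemma 8** *For the family of choices in Lemma 7, the product of the structures $X(w)$ is $P^\circ$ together with elements that occur in no fact.*

**Proof** In each factor, distinct states have distinct places, and each $\mathit{Sp}_\delta$ is an injective function defined exactly on the states. So the same holds in the product. In a factor with parameter $\varepsilon$, the two functions $\mathit{Sp}_\delta$ with $\delta\ne\varepsilon$ have disjoint ranges that contain no state. All three values of $\varepsilon$ occur. Hence in the product the three ranges are pairwise disjoint and contain no state of $P$. □

### 4.4 The Background Knowledge

We call $E_\gamma$, $F$ and $\mathit{Sp}_\delta$ the *visible* predicates. For a bit string $w=w_0\dots w_t$, define the following relations.

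- $\mathit{Base}^w=\{t_m\}$, where $m\ge-1$ is largest with $t_m\le t$.
- $\mathit{Bad}^w$, of arity 0, holds iff $t=t_n$ for some $n\ge0$ and $w$ is not a code.
- If $w$ is a code of level $n$ and value $e$, then $\mathit{Next}^w=\{(u,u+1\bmod p_{n+1})\mid u<p_{n+1}\}$ and $\mathit{No}^w=\{u<p_{n+1}\mid u\notin U(e)\}$. If $t=0$, then $\mathit{Next}^w=\{(0,0)\}$ and $\mathit{No}^w=\{0\}$.
- If $w$ is a code, $R$ is a binary visible predicate and $\lambda,\mu\le3$, then $R_{\lambda\mu}^w$ contains $(x,x')$ iff $R((x,\lambda),(x',\mu))$ holds in $X(w)$. We define $F_\lambda^w$ in the same way.

In all other cases the relations are empty.

These relations are computable in polynomial time. Indeed, for $t=t_n$ the ordered set $L_{n+1}$ can be computed in time $\mathrm{tow}(2n+2+c)\le t_n$, and it yields $v_0,\dots,v_{n+1}$. By Lemma 5(4), $w$ is a code iff it is a code for the element $e$ named in its last block.

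Let $\Pi$ be the program that Lemma 2 gives for these relations. With new constants $\mathsf{src}$ and $\mathsf{snk}$, let $\Sigma_0$ consist of $\Pi$ and the following clauses.

**(a)** The facts $E_\gamma(\mathsf{src},x)$, $E_\gamma(x,\mathsf{snk})$, $F(\mathsf{src})$, $\mathit{Sp}_\delta(\mathsf{src},x)$ and $\mathit{Sp}_\delta(\mathsf{snk},x)$. These will absorb the useless states of a product.

**(b)** Clauses about a predicate $G$, which marks the part of a ruler that is not folded:

$$G(\mathsf r),\qquad \leftarrow G(x),E_\diamond(x,x),\qquad \mathit{Succ}(x,y)\leftarrow G(x),G(y),E_\gamma(x,y),$$
$$\mathit{Bit}_0(x)\vee \mathit{Bit}_1(x)\leftarrow G(x),\qquad \leftarrow \mathit{Bad}(z).$$

**(c)** Clauses which make all rulers carry the same bits:

$$\mathit{Eq}(\mathsf r,\mathsf r),\qquad \mathit{Eq}(x',y')\leftarrow \mathit{Eq}(x,y),\mathit{Succ}(x,x'),\mathit{Succ}(y,y'),$$
$$\leftarrow \mathit{Eq}(x,y),\mathit{Bit}_0(x),\mathit{Bit}_1(y).$$

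**(d)** Clauses which build $X(w)$:

$$R(y,y')\leftarrow R_{\lambda\mu}(x,x',z),\mathit{Sp}_\lambda(x,y),\mathit{Sp}_\mu(x',y'),\qquad F(y)\leftarrow F_\lambda(x,z),\mathit{Sp}_\lambda(x,y).$$

Here an atom $\mathit{Sp}_3(x,y)$ is to be omitted, with $y$ replaced by $x$.

**(e)** Clauses which limit what is accepted after a path leaves $G$. In the first two, $\gamma\neq\#$.

$$G(y)\vee \mathit{Cnt}(y,\mathsf r,z)\leftarrow \mathit{Base}(z,x),E_\gamma(x,y),$$
$$\mathit{Cnt}(y',u,z)\leftarrow \mathit{Cnt}(y,u,z),E_\gamma(y,y'),$$
$$\mathit{Cnt}(y',u',z)\leftarrow \mathit{Cnt}(y,u,z),E_\#(y,y'),\mathit{Next}(u,u',z),$$
$$\leftarrow \mathit{Cnt}(y,u,z),F(y),\mathit{No}(u,z).$$

**Lemma 9** *For every code $w$ there is a finite model $M(w)$ of $\Sigma_0$ whose visible part is $X(w)$ with $\mathsf{src}$, $\mathsf{snk}$ and the facts (a) added. Its $\mathit{Succ}$ and $\mathit{Bit}$ facts are exactly those of $w$, placed on the ruler.*

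**Proof** Let $G$ be the ruler and let $\mathit{Eq}$ be the identity on it. Give the predicates of $\Pi$ their least interpretation. Then $\Pi$ and (a)–(c) hold. So does (d), since the prefixes of $w$ only ask for facts of $X(w)$.

Let $\mathit{Cnt}(\mathsf{snk},u,z)$ always hold. For $y$ of rank $i$, let $\mathit{Cnt}(y,k\bmod p_{i+1},t_i)$ hold whenever some word with $k$ occurrences of $\#$ reaches $y$. Make no other $\mathit{Cnt}$ atom true.

An edge that leaves the ruler goes to $\mathsf{snk}$, or goes from some $t_i$ to a state of rank $i$. So the first clause of (e) holds, and the next two are immediate. If $y$ is final and of rank $i$, then $k\in U(e^{[i]})$, whether $y$ lies in wheel $i$ or in detour $i$. This gives the last clause. □

A model *carries* a code $w$ of level $m$ if it has a $\mathit{Succ}$-path $\mathsf r=x_0,\dots,x_{t_m}$ with $\mathit{Bit}_{w_i}(x_i)$ for all $i$. By (c), of any two codes carried by a model of $\Sigma_0$, one is a prefix of the other.

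**Lemma 10** *Let $a\in L_n$, and let $h$ be a homomorphism from $A^n(a)^\circ$ to a model $N$ of $\Sigma_0$. Then $N$ carries a code along the image of an initial part of the ruler. Its value $e$ satisfies $e\le a$, and $N$ violates $C_e$.*

**Proof** Consider the path along the ruler and on to the hub of wheel $n$. By (b), its image starts in $G$ and ends outside $G$. Let $t\le t_n$ be largest with $h(0),\dots,h(t)\in G$. These elements form a $\mathit{Succ}$-path, and each has a bit. They spell a string, and the image under $h$ of everything that $\Pi$ derives from this string holds in $N$.

Let $m\ge -1$ be largest with $t_m\le t$, and put $z=h(t_m)$. Then $\mathit{Base}(z,h(t))$ holds. The first two clauses of (e) give $\mathit{Cnt}(y,\mathsf r,z)$, where $y$ is the image of the hub.

If $m=-1$, then $\mathit{Next}(\mathsf r,\mathsf r,z)$ and $\mathit{No}(\mathsf r,z)$ hold. Following the wheel to a final state then contradicts (e). So $m\ge 0$. Since $\mathit{Bad}(z)$ is false, the bits up to $t_m$ form a code $w$. Let $e$ be its value.

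Take $k\in U(a)=U_n(a)$, and follow $k$ edges labelled $\#$ from the hub. This leads to a final element $y'$ with $\mathit{Cnt}(y',h(k\bmod p_{m+1}),z)$. The last clause of (e) forces $k\in U(e)$. So $e\le a$ by Lemma 5(3).

Finally, send $(x,3)$ to $h(x)$, and send $(x,\delta)$ to the image of spare $\delta$ of $x$. By (d), this is a homomorphism $X(w)\to N$. Composing with (1), extended to spares, shows that $N$ violates $C_e$. □

### 4.5 The Embedding Theorem

It remains to keep the auxiliary predicates out of the LG's. With a new predicate $\mathit{Triv}$ of arity 0, let

$$\Sigma=\{\mathit{Triv}\vee K\mid K\in\Sigma_0\}\ \cup\ \{R(\bar x)\leftarrow \mathit{Triv}\mid R\text{ visible}\}.$$

A model of $\Sigma$ in which $\mathit{Triv}$ is false is a model of $\Sigma_0$. A model in which it is true violates every goal over the visible predicates. We make $\mathit{Triv}$ false in $M(w)$.

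**Theorem 1 (Sublattices under relative implication)** *A finitely generated lattice embeds in a lattice of function-free clauses, over some finite alphabet and relative to some finite background knowledge, iff it is tower-bounded.*

**Proof** $\Rightarrow$: This is Proposition 2.

$\Leftarrow$: We show that $a\mapsto C_a$ is an embedding relative to $\Sigma$. We already know that it preserves the order. Let $a,b\in L_n$.

*It reflects the order.* Suppose $C_b\models_\Sigma C_a$, and let $w$ be a code of level $n$ for $e=a$. Then $M(w)$ violates $C_a$, and hence $C_b$. By Lemma 10, some prefix of $w$ has a value $a^{[m]}\le b$. So $a\le b$.

*It preserves meets.* Let a model $N$ of $\Sigma$ violate $C_a$ and $C_b$. We must show that it violates $C_{a\sqcap b}$, and we may assume that $\mathit{Triv}$ is false. Lemma 10 gives two codes, one a prefix of the other. The value $e$ of the longer one is below both $a$ and $b$. Since $N$ violates $C_e$, it violates $C_{a\sqcap b}$.

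*It preserves joins.* Let $C$ be any generalization of $C_a$ and $C_b$. The following three models of $\Sigma$ violate $C_a$, and hence $C$:

- the one-element structure in which everything is true;
- the one-element structure in which just $\mathit{Triv}$ and the visible predicates are true;
- the model $M(w)$ used above.

The first shows that $C$ is a goal. The other two show that it contains only visible predicates.

Let a model $N$ of $\Sigma$ violate $C_{a\sqcup b}$. We must show that it violates $C$, and again we may assume that $\mathit{Triv}$ is false. Let $Y$ be the product of the visible parts of the models $M(w)$, for the family of Lemma 7. Each of these models violates $C$, so $Y$ does too. It therefore suffices to find a homomorphism $g:Y\to N$. Using Lemma 8, define $g$ as follows.

- A tuple with a coordinate $\mathsf{snk}$ goes to $\mathsf{snk}$. So does a state of $P$ that is reachable but not useful.
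- Useful states of $P$ and their spares go, by Lemma 7, through $A^{n+1}(a\sqcup b)^\circ$ into $N$.
- Everything else goes to $\mathsf{src}$.

This map preserves the constants. Consider an edge from $x$ to $y$ in $Y$. If $g$ sends $x$ to $\mathsf{src}$ by the third rule, or $y$ to $\mathsf{snk}$ by the first, the edge is preserved by (a). The tuples covered by the first rule are closed under successors, so in the remaining case $x$ falls under the second rule. A spare has only successors with a coordinate $\mathsf{snk}$. Hence $x$ is a useful state, $y$ is one too, and Lemma 7 applies.

A final tuple is a useful state or falls under the third rule, so its image is final. For a fact $\mathit{Sp}_\delta(x,y)$, either $x$ is a useful state and $y$ is its spare, or $g(x)\in\{\mathsf{src},\mathsf{snk}\}$ and (a) applies. So $g$ is a homomorphism. □

The word problem of a finitely presented lattice is decidable in polynomial time (Cosmadakis, 1988). Hence we have the following.

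**Corollary 1** *Every finitely generated lattice with an elementary word problem embeds in a lattice of function-free clauses under relative implication. In particular, every finitely presented lattice does.*

The construction also gives a lower bound, which we use below.

**Lemma 11** *If $a\notin L_n$, then $\Sigma$ has a finite model that violates $C_a$, in which every violating assignment takes at least $t_n$ distinct values.*

**Proof** Take $M(w)$ for a code $w$ for $e=a$ of sufficiently high level. By Lemma 10, a violating assignment covers the ruler positions $1,\dots,t_m$ for some $m$ with $a^{[m]}\le a$. Then $a=a^{[m]}\in L_{m+1}$, so $m\ge n$. □

## 5. Removing the Background Knowledge

We now turn to plain implication, keeping $L$, $\Sigma$ and the goals $C_a$ as above. The aim is a single clause whose violation means, roughly, that $C_a$ or $\Sigma$ is violated. Note that every clause of $\Sigma$ has a positive literal.

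Give each predicate an extra argument, and write $C[z]$ for $C$ with $z$ in that argument throughout. Each element $z$ of a structure for the new alphabet then determines a structure for the old one, the *layer* $z$. Add constants $\mathsf w$ and $\mathsf o$, and a predicate $\mathit{In}(z,y)$, read as "layer $z$ belongs to world $y$".

**Definition 9** The *tests*, numbered $1,\dots,q$, are the non-tautologous clauses among

$$\neg \mathit{In}(z,y)\vee K[z],\qquad R(\bar x,z')\vee R'(\bar x',z)\leftarrow \mathit{In}(z,y),\mathit{In}(z',y),R(\bar x,z),R'(\bar x',z'),$$

for $K\in\Sigma$ and old predicates $R,R'$. An element *fails* a test if the test can be violated with that element as the value of $y$. Otherwise it *passes*.

Let $\mathit{Or}$ be a new predicate of arity $q+1$. A layer $z$ is *active* if $\mathit{In}(z,\mathsf w)$ holds, and $\mathit{Or}(z,y_1,\dots,y_q)$ holds for some elements such that each $y_k$ fails test $k$. Consider these three statements.

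1. $\mathit{In}(\mathsf o,\mathsf w)$ holds, and all old ground atoms are true in layer $\mathsf o$.
2. There are $y_1,\dots,y_q$ such that, for each $k$, the element $y_k$ fails test $k$ and $\mathit{Or}(\mathsf o,y_1,\dots,y_{k-1},\mathsf w,y_{k+1},\dots,y_q)$ holds.
3. Some active layer violates $C_a$.

Together they form an existentially quantified conjunction of literals. The clause $\hat a$ is its negation. □

An element passes all tests iff its layers are models of $\Sigma$ and are linearly ordered by inclusion of their sets of true atoms. The predicates $\mathit{In}$ and $\mathit{Or}$ occur only negatively in $\hat a$.

**Lemma 12** *If $a\sqcap b\le e$, then a structure that violates $\hat a$ and $\hat b$ also violates $\hat e$. Hence $a\mapsto\hat a$ preserves order and meets.*

**Proof** If $\mathsf w$ fails a test, then $\mathsf o$ is active by statements 1 and 2, and layer $\mathsf o$ violates every goal. Otherwise, the active layers that violate $C_a$ and $C_b$ are comparable models of $\Sigma$. The larger one violates both goals, and hence $C_e$ by Theorem 1. □

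To control the joins, we need structures in which $\mathit{Or}$ gives a clause no further power. Fix a countably infinite set $\Omega$, in which the old constants $\mathsf c$ denote distinct elements $\omega_{\mathsf c}$.

**Definition 10** For a finite model $M$ of $\Sigma$, the structure $\tilde M$ is built from three sets.

- The *points* are the pairs in $M\times\Omega$. An old constant $\mathsf c$ denotes $(\mathsf c^M,\omega_{\mathsf c})$.
- The *worlds* are $\mathsf w$ and all triples $(k,Z_1,Z_2)$. Here $k\in\{1,\dots,q\}$ is the *label*, and $Z_1,Z_2$ are structures on $\Omega$ for the old alphabet.
- The *layers* are the pairs $(y,1)$ and $(y,2)$, for worlds $y$. These are the two layers belonging to $y$. We put $\mathsf o=(\mathsf w,2)$.

Layer $(\mathsf w,1)$ is the pull-back of $M$ to the points. In layer $\mathsf o$ everything is true. Layer $((k,Z_1,Z_2),\eta)$ is the pull-back of $Z_\eta$.

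$\mathit{Or}(z,y_1,\dots,y_q)$ holds iff each $y_k$ is $\mathsf w$ or has label $k$, and in addition $z=(\mathsf w,1)$ or some $y_k$ passes test $k$.

The domain of $\tilde M$ is the product of the three sets, and each argument of a predicate reads only the appropriate component. The unused components of constants are filled with $\mathsf r$, $\mathsf w$ and $\mathsf o$. □

The world $\mathsf w$ passes all tests. For each $k$, some world with label $k$ fails test $k$, because the test is not a tautology. So statements 1 and 2 hold, and $(\mathsf w,1)$ is the one active layer. Therefore

$$\tilde M\text{ violates }\hat a\iff M\text{ violates }C_a.\tag{2}$$

**Lemma 13** *Let $M_1,\dots,M_l\Rightarrow N$, where all are finite models of $\Sigma$. Let $H$ be a clause in which $\mathit{In}$ and $\mathit{Or}$ occur only negatively. If all $\tilde M_i$ violate $H$, then so does $\tilde N$.*

**Proof** We map the product of the $\tilde M_i$ to $\tilde N$, one component at a time.

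*Points.* Let $h$ be the map of Definition 2. Choose a bijection $\iota:\prod_i(M_i\times\Omega)\to\Omega$ that preserves the old constants. Send a tuple $x=(x_i,\omega_i)_i$ to $(h(x_1,\dots,x_l),\iota(x))$.

*Worlds and layers.* Send $(\mathsf w,\dots,\mathsf w)$ to $\mathsf w$, and send a tuple of layers $(\mathsf w,\eta_i)_i$ to $(\mathsf w,\max_i\eta_i)$.

For any other tuple $(y_i)_i$ of worlds, let $k$ be the label of its first coordinate different from $\mathsf w$. Choose a coordinate $j$, such that $y_j$ passes test $k$ if this is possible. Let $Z_\eta$ be the pull-back of layer $(y_j,\eta)$ along the $j$-th coordinate of $\iota^{-1}$. Send $(y_i)_i$ to $y=(k,Z_1,Z_2)$, and send $(y_i,\eta_i)_i$ to $(y,\eta_j)$. If $y_j$ passes test $k$, so does $y$.

This map preserves the constants and $\mathit{In}$. It also preserves every literal with an old predicate that holds in all coordinates. If all its layers are $(\mathsf w,1)$, this is the property of $h$. If they all belong to $\mathsf w$ and one of them is $\mathsf o$, the literal is positive and the image layer is $\mathsf o$. Otherwise it follows from the definition of $Z_\eta$.

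Now let an $\mathit{Or}$ atom hold in all coordinates. The condition on labels is preserved. If its layer is $(\mathsf w,1)$ in every coordinate, the same is true of the image. If not, then in some coordinate some $k$-th world passes test $k$, and so the image of the $k$-th world passes test $k$. Thus $\mathit{Or}$ is preserved.

Hence the image of a tuple of violating assignments violates $H$. □

**Theorem 2 (Transfer to implication)** *For every tower-bounded lattice $L$ there are a sublattice $\mathcal L$ of the function-free clauses under implication, containing no tautology, and a lattice homomorphism $\varphi$ from $\mathcal L$ onto $L$, with the following properties.*

1. *For $a\in L$, the clause $\hat a$ lies in $\mathcal L$, is computable from an expression for $a$, and has $\varphi(\hat a)=a$.*
2. *For $H\in\mathcal L$, we have $\hat a\models H$ iff $\varphi(H)\le a$.*
3. *If $\varphi(H)\notin L_n$, then every clause equivalent to $H$ has at least $\mathrm{tow}(2n+2)$ variables.*

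**Proof** Let $V(H)$ be the class of finite models $M$ of $\Sigma$ such that $\tilde M$ violates $H$. Finite models suffice to decide $\models_\Sigma$. So (2) and Theorem 1 show that $V(\hat a)\subseteq V(\hat b)$ iff $a\le b$.

Let $\mathcal L$ consist of the clauses $H$ in which $\mathit{In}$ and $\mathit{Or}$ occur only negatively, and for which some $a$ satisfies $V(H)=V(\hat a)$ and $\hat a\models H$. This $a$ is unique, and we call it $\varphi(H)$. Since $V(\hat a)$ is nonempty, $H$ is not a tautology. Properties 1 and 2 follow from the construction and Lemma 12.

Let $\varphi(H)=a$ and $\varphi(H')=b$. By Lemma 12 we have

$$H\sqcap H'\le\widehat{a\sqcap b},\qquad H\sqcup H'\le\widehat{a\sqcup b},\qquad V(H\sqcap H')=V(H)\cap V(H')=V(\widehat{a\sqcap b}).$$

By Lemma 1, $\mathit{In}$ and $\mathit{Or}$ occur only negatively in $H\sqcup H'$. It remains to show that every $N\in V(\widehat{a\sqcup b})$ lies in $V(H\sqcup H')$.

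By Theorem 1 and Proposition 1, we have $M_1,\dots,M_l\Rightarrow N$ for finite models $M_i$ of $\Sigma$ that each violate $C_a$ or $C_b$. Each $\tilde M_i$ violates $H$ or $H'$, and hence $H\sqcup H'$. By Lemma 13, so does $\tilde N$. Thus $\mathcal L$ is a sublattice and $\varphi$ is a homomorphism.

For property 3, let $\varphi(H)=a$ and take $M$ from Lemma 11. Let a clause equivalent to $H$ have $v$ variables. By Lemma 1 it uses no other symbols than $H$. It is violated by $\tilde M$, and so by a substructure with at most $v+5$ elements, as there are five constants. This substructure violates $\hat a$. The assignment which shows this also violates $\hat a$ in $\tilde M$, where only $(\mathsf w,1)$ is active. So it yields an assignment with at most $v+5$ values that violates $C_a$ in $M$. Hence $v\ge t_n-5\ge\mathrm{tow}(2n+2)$. □

**Corollary 2 (Free sublattices)** *Over a suitable finite alphabet, the lattice of function-free clauses under implication contains every countable free lattice. In particular, it satisfies only the identities that hold in all lattices.*

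**Proof** Let $L$ be free on $g_1,g_2,g_3$. The homomorphism with $g_i\mapsto\hat g_i$, followed by $\varphi$, is the identity, so it is injective. The lattice $L$ contains every countable free lattice (Whitman, 1942). □

## 6. Repeated Generalization and Specialization under Implication

By Theorem 2, we can now obtain results about clauses by designing abstract lattices. One simple kind is enough.

**Definition 11** Take a set $W$ and finitely many *tokens*. Give each token $k$ a relation $R_k$ on $W$, whose domain and range are disjoint, and a set $Z_k\subseteq W$. Unless stated otherwise, $R_k$ and $Z_k$ are empty.

A set of tokens and elements of $W$ is *closed* in three cases: it contains no token; or it contains exactly one token $k$, is closed under $R_k$ and avoids $Z_k$; or it is the whole set. We order the closed sets by reverse inclusion. □

The join is intersection. To find the meet, take the union. If it has exactly one token $k$, add its image under $R_k$ once. If the result meets $Z_k$, or if there are two tokens, the meet is the whole set, which is the least element 0.

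### 6.1 Growth and Complexity

TOWER is the class of problems decidable in time $\mathrm{tow}(f(n))$ for some elementary $f$. Completeness is with respect to elementary reductions. By padding, there is a TOWER-complete set $Y$ of bit strings that is decidable in time $\mathrm{tow}(n+O(1))$ (cf. Schmitz, 2016).

**Theorem 3 (Cost of alternation)** *There is a finite set $S$ of function-free clauses with the following properties under implication.*

1. *$S$ contains clauses $H_0,D_0,D_1,D'_0,D'_1$ such that, if*
$$H_{d+1}=(H_d\sqcap D_{d\bmod 2})\sqcup D'_{d\bmod 2},$$
*then for $d\ge1$ every clause equivalent to $H_d$ has at least $\mathrm{tow}(2d)$ variables.*
2. *It is TOWER-complete to decide whether one expression in $\sqcup$, $\sqcap$ and members of $S$ implies another.*

**Proof** Let $W$ be the set of words over $\{0,1,2\}$ in which adjacent letters differ. For a nonempty word $u\in W$, the *cone* $W_u$ is the set of words in $W$ that begin with $u$.

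For $i\le2$, token $k_i$ relates $v$ to $iv$ whenever both are in $W$. A fourth token $k_3$ has the following set $Z_{k_3}$. A word of length $n+1$ ending in 0 encodes $n$ bits, by the differences of adjacent letters modulo 3. Let $Z_{k_3}$ contain the words that encode members of $Y$, and all words ending in 2. Then $Z_{k_3}$ meets every cone.

Let $L$ be generated by the singleton of the empty word, the four sets $\{k_i\}$, and $W_0,W_1,W_2$. By induction, an element of $L_d$ other than 0 consists of at most one token, some words of length at most $d$, and some cones $W_u$ with $|u|=d+1$. So expressions of depth $d$ can be evaluated and compared in exponential time, once we know which words of length at most $d$ lie in $Z_{k_3}$. Finding this out takes time $\mathrm{tow}(d+O(1))$. Thus $L$ is tower-bounded.

Apply Theorem 2, and let $S$ consist of $\hat 0$ and the clauses $\hat g$ for the generators $g$. For $iv\in W$ we have

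$$\{iv\}=(\{v\}\sqcap\{k_i\})\sqcup W_i.$$

(1) Let $H_0$, $D_i$ and $D'_i$ be the clauses for the empty word, for $\{k_i\}$ and for $W_i$. Then $\varphi(H_d)=\{v\}$ for a word $v$ of length $d$. Cones are infinite, so $\{v\}\notin L_{d-1}$. Now use property 3 of Theorem 2.

(2) From a word $v$ we can write down an expression for $\{v\}\sqcap\{k_3\}$ of length $O(|v|)$. Let $H$ be the value of the corresponding expression over $S$. By property 2, we have $\hat 0\models H$ iff $v\in Z_{k_3}$. This reduces $Y$ to our problem. Membership in TOWER follows from Proposition 2. □

Proposition 2 matches the bound in (1) up to a constant in the height of the tower. Under subsumption, by contrast, an LG has at most the product of the numbers of literals of its arguments, so the same recursion gives clauses with only $2^{O(d)}$ literals.

### 6.2 Reaching a Target Clause

Implication between function-free clauses is decidable, and both operations are computable. Nevertheless, we cannot decide where they lead.

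**Theorem 4 (Undecidability of reachability)** *There are a set $S$ of four function-free clauses and a function-free clause $D$ for which the following is undecidable. Given a function-free clause $C$, can a clause equivalent to $D$ be obtained from $S\cup\{C\}$ by LG's and GS's under implication?*

**Proof** Fix a Turing machine with an undecidable halting problem. Write its configurations as words over an alphabet $\Delta$, so that its steps are given by finitely many rewriting rules. Call a word *halting* if it contains the halting state.

Let $W=W_0\cup W_1$, where $W_i=\Delta^*\times\{i\}$. We use these tokens.

- $k_0$ relates $(v,0)$ to $(v',1)$ if $v'=v$, or $v$ rewrites to $v'$ in one step, or $v$ is halting.
- $k_1$ relates $(v,1)$ to $(v,0)$.
- For each $\sigma\in\Delta$, a further token relates $(v,0)$ to $(\sigma v,1)$.

Let $L$ be generated by $W_0$, $W_1$, the singletons of the tokens, and the singleton of the empty word in $W_0$. It contains every $\{(v,0)\}$, by an expression computable from $v$.

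All the relations are computed by finite transducers. So the value of an expression of length $\ell$ is given by tokens and by regular languages with nondeterministic automata of size $2^{O(\ell)}$. Hence the word problem is elementary, and Theorem 2 applies.

Take new predicates $P$ and $Q$ of arity 0. Let $H,H'$ be clauses without them, where $H'$ is not a tautology, and let $T,T'$ be consistent sets of literals over $P$ and $Q$. Since $P$ and $Q$ can be interpreted freely, $H\cup T\models H'\cup T'$ iff $H\models H'$ and $T\subseteq T'$. So for non-tautologous clauses of this form the two operations act on the parts separately. On the second part, the LG is intersection and the GS is union. Put

$$S=\{\widehat{W_0}\cup\{P\},\ \ \widehat{W_1}\cup\{P\},\ \ \widehat{\{k_0\}}\cup\{Q\},\ \ \widehat{\{k_1\}}\cup\{\neg Q\}\},\qquad D=\widehat{W_0}.$$

For an initial configuration $v$, let $C=\widehat{\{(v,0)\}}$. We claim that $D$ can be obtained iff the machine halts from $v$.

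$\Leftarrow$: Start from $C$ and repeat these four steps with members of $S$: a GS with the third, an LG with the second, a GS with the fourth, and an LG with the first. After each repetition the second part is empty, and we have a clause $H\in\mathcal L$ with $H\models D$. The set $\varphi(H)$ consists of the pairs $(v',0)$ for the configurations $v'$ reached so far. One repetition after a halting word appears, it becomes $W_0$. At that point $D\models H$ by property 2 of Theorem 2.

$\Rightarrow$: Suppose the machine does not halt. We claim that every non-tautologous clause obtained is equivalent to some $H\cup T$, with $H\in\mathcal L$, such that:

1. $\varphi(H)$ contains $k_0$ only if $Q\in T$, contains $k_1$ only if $\neg Q\in T$, and contains no other token;
2. if $P\notin T$, then all words in $\varphi(H)$ are reachable from $v$.

This holds for the five given clauses. Tautologies produce nothing new. An LG intersects both $\varphi(H)$ and $T$, which preserves (1) and (2). A non-tautologous GS involves at most one token, by (1). Since no reachable word is halting, that token leads only from reachable words to reachable words. So a GS also preserves (1) and (2).

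But $D$ does not satisfy (2), because $W_0$ contains halting words. □

## 7. Conclusion

Over a finite function-free alphabet, subsumption, implication and relative implication all give lattices with computable operations. We have determined the finitely generated sublattices for the strongest of these orders. They are exactly the tower-bounded lattices, so suitable background knowledge realizes any pattern of LG's and GS's that the cost of computing them permits.

In this setting, the price of moving beyond subsumption appears when the operations are repeated. Even without background knowledge, each round can add two exponentials to the size of the shortest hypothesis, and no algorithm can tell whether a given target is reachable. A learner that alternates the two operations under implication and needs an elementary bound on its resources must therefore bound the number of alternations, restrict its clauses, or approximate.

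One question remains open. Theorem 2 obtains every tower-bounded lattice as an image of a sublattice under plain implication, and Corollary 2 embeds the free ones. We do not know exactly which finitely generated lattices embed without background knowledge.
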